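# Learning Adversarially Evolving Networks without Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

The vertices of a known $n$-vertex graph carry binary labels. On each time step an adaptive adversary flips a bounded number of them, and an algorithm asks, for $k$ edges, whether the endpoints agree. Each answer is wrong with a fixed probability $\alpha<1/2$. The known guarantee for arbitrary flips, due to Jayaram, requires $k=\Omega(\log n/(1-\lambda_2))$ and $\alpha=O(1/k)$, where $1-\lambda_2$ is the spectral gap. It gives nothing on the grid.

We show that expansion is unnecessary. A constant number of probes per step keeps 99% of the labels correct for any polynomial time, on every graph whose balls grow at least as fast as $r\log^{1+\gamma}r$. The exponent $1$ is sharp. On vertex-transitive graphs of bandwidth $b$, the optimal number of probes is of order $1+(\log n)/b$, up to a factor smaller than every iterated logarithm. On the square torus, constantly many probes suffice for $\exp(n^{1/2-\gamma})$ steps, even if no edge may be probed twice in one step. The exponent $1/2$ is also sharp.

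## 1 Introduction

In the evolving data model of Anagnostopoulos, Kumar, Mahdian and Upfal [3], an input changes while an algorithm reads it. Jayaram [10] applied this model to the recovery of vertex labels from noisy edge observations, a problem whose static form was studied by Globerson, Roughgarden, Sontag and Yildirim [8]. The motivating network is the grid of pixels in a video, with labels that separate foreground from background.

Changes in a video are far from independent, so one wants a guarantee that assumes only that few labels change per step. Theorem 16 of [10] is of this kind. It requires $k=\Omega(\log n/(1-\lambda_2))$, $k=o(n/\log n)$ and $\alpha\le 1/(60k)$. The noise must therefore vanish even on expanders. On the square torus the gap has order $1/n$, and no value of $k$ is admissible. This leaves a basic question: which networks can be tracked under arbitrary changes, with constant noise and constantly many probes per change?

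Several neighboring problems are understood. Abbe, Massoulié, Montanari, Sly and Srivastava [1] recover static labels on grids without a spectral gap. Acharya and Mount [2] track labels on a tree against an adversary, using an exact oracle that points toward each label. Our labels also form a repetition code with faulty parity checks. Such memories have been studied under random faults [5], and under adversarial faults with the whole syndrome measured in each round [4]. Our difficulty is different: one pass over the graph takes at least $n/k$ steps, and the adversary watches it and flips a constant fraction of the vertices while it runs.

### 1.1 Results & Techniques

Let $\zeta$ be the number of flips allowed per step. Let $\rho(m)$ be the least integer $r\ge1$ such that every ball of radius $r$ has at least $m$ vertices. For $0<\epsilon<1$, define the following supremum over real $m$:
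$$\kappa_\epsilon(G)=\sup_{2\le m\le n}\Big(\frac{\rho(m)}{m}\Big)^{1-\epsilon}\ln m .$$
This is at most $\ln n$ on every connected graph. It is bounded on square grids, on bounded-degree expanders, and whenever balls grow at least like $r\log^{1+\gamma}r$.

**Theorem (10).** *On every connected graph, $k=O\big(\frac{\zeta}{\delta}(\kappa_\epsilon(G)+\ln\frac{\zeta}{\delta})\big)$ probes per step keep the number of errors at most $\delta n$ for any fixed polynomial time, with high probability.*

The algorithm chooses its probes without looking at the answers. Theorem 2 shows that its dependence on $\delta$ is optimal among such algorithms.

The *bandwidth* of $G$ is the least $b$ such that the vertices can be listed with every edge joining positions at most $b$ apart. Let $k^*(G)$ be the least $k$ with which some algorithm keeps at most $n/10$ errors for $n^2$ steps, with probability at least $2/3$, when $\zeta=1$.

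**Theorem (13).** *Fix $0<\alpha<1/2$. Every connected vertex-transitive graph of bandwidth $b$ satisfies*
$$\Omega\Big(1+\frac{\ln n}{b}\Big)\le k^*(G)\le O\Big(1+4^{(\log^* n)^2}\,\frac{\ln n}{b}\Big).$$

These two theorems give every probe independent noise. In [10], repeating an edge within one step gives no new information; we call this the *strict model*. For bounded $\kappa_\epsilon$, constantly many probes also suffice in the strict model when $\alpha$ is a small constant (Corollary 11). On the torus, every $\alpha<1/2$ is allowed.

**Theorem (14).** *On the square torus, in the strict model, constantly many probes per step keep at most $\delta n$ errors for $\exp(n^{1/2-\gamma})$ steps. If $\alpha>0$, no algorithm with constantly many probes lasts longer than $\exp(O(\sqrt n))$ steps.*

Our algorithm reads small clusters up to sign and then aligns the signs, scale by scale, as in the static scheme of [1]. It transports signs in moving blocks, which develop the trailing sets of [10]. The blocks are repaired by lower levels of the same algorithm, in the spirit of Gács [7]. We amplify success probabilities with the metric median of Nemirovski and Yudin (see [9]).

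Two further ideas handle the adversary. We turn each random sample into a moving block at the moment it is drawn, so that seeing the sample does not help the adversary. We also charge each flip at only one scale, so that errors do not accumulate over the scales.

## 2 Adversarial Flips

### 2.1 The model

Fix a connected graph $G=(V,E)$ on $n$ vertices, with a known initial labeling $x_0\in\{\pm1\}^V$. Step $t$ proceeds as follows.

- The adversary flips at most $\zeta$ labels, producing $x_t$. It knows the entire past, including all answers and all coins that the algorithm has already tossed.
- The algorithm makes at most $k$ probes. A probe of the edge $uv$ returns $x_t(u)x_t(v)$, negated independently with probability $\alpha$.
- The algorithm outputs a hypothesis $h_t\in\{\pm1\}^V$. An *error* is a vertex where $h_t\ne x_t$.

In the strict model, the probes of one step must be distinct. Errors are never counted up to a global sign, so the algorithm must retain a bit that no probe reveals.

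We start with lower bounds. They hold in both models, with $\zeta=1$ and an adversary that ignores the algorithm. For $\alpha>0$ put $\lambda=(1-2\alpha)\ln\frac{1-\alpha}{\alpha}$. This is the Kullback–Leibler divergence between the two possible laws of an answer.

**Theorem 1.** *Let $G$ have bandwidth $b$. There is a distribution on flip sequences under which every algorithm has at least $n/2$ errors at some step $t\le T$, except with probability*
$$\exp\Big(-\tfrac14\lfloor T/2n\rfloor\, e^{-2\lambda kb}\Big).$$
*In particular, $k^*(G)>\ln n/(4\lambda b)$ for large $n$.*

*Proof.* List the vertices $v_1,\dots,v_n$ with bandwidth $b$, and divide time into phases of $2n$ steps. In each phase the adversary independently does nothing with probability $1/2$. Otherwise it draws $U$ uniformly from $\{0,\dots,n-1\}$ and flips $v_a$ at step $U+a$ of the phase, for every $a$.

Condition on everything before a phase, and let $x$ be the current labeling. Let $P$ be the law of the coins and answers in the phase when nothing flips. Let $P_u$ be their law when $U=u$, and let $Q$ be the average of the $P_u$.

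For a given edge and step, the true answer differs between $P$ and $P_u$ for at most $b$ values of $u$. The chain rule and convexity give
$$\mathrm{KL}(P\|Q)\le\frac1n\sum_u \mathrm{KL}(P\|P_u)\le\lambda\cdot 2kn\cdot\frac bn=2\lambda kb.$$
The phase ends at $x$ under $P$ and at $-x$ under $Q$. Apply Lemma 15(d) to the event that the final hypothesis differs from $x$ in at least $n/2$ places. It shows that the phase ends with at least $n/2$ errors with probability at least $\frac14e^{-2\lambda kb}$. Multiplying over phases proves the bound, and $T=n^2$ gives the last claim. ∎

**Theorem 2.** *Let $1/n\le\delta\le1/128$ and $g=\lfloor 1/(8\delta)\rfloor$. Suppose that an algorithm's probes do not depend on the answers and that $k\le g\ln g/(8\lambda)$. On any graph, it can be forced to have more than $\delta n$ errors within $n$ steps, with probability at least $1/3$.*

*Proof.* Take $L=\lfloor n/g\rfloor$ disjoint groups of $g$ vertices. At step $t\le L$, flip a uniformly random vertex of group $t$. Fix the algorithm's coins, and let $N_t$ count the probe endpoints in group $t$ over these $L$ steps. Then $\sum_t N_t\le2kL$.

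Condition on the flips in the other groups. The mutual information between the flip in group $t$ and the answers is at most the average divergence from the law in which that flip is omitted. This is at most $\lambda N_t/g$. By Fano's inequality, $h_L$ is correct on all of group $t$ with probability at most $(\lambda N_t/g+\ln2)/\ln g$.

The average of these bounds is at most $1/2$. Hence, with probability at least $1/3$, more than $L/4\ge\delta n$ groups contain an error. ∎

### 2.2 Intuition

Suppose a region has been split into clusters, and we have an estimate of each cluster up to sign. Comparing neighboring clusters does not align these signs. The adversary has time to ruin a constant fraction of the clusters, which on a grid is enough to separate the others into small pieces.

Instead we carry one reference sign through the region. It is stored in a much smaller block, the *anchor*, which we reread so often that the adversary cannot change much of it between readings.

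We cannot compare the anchor with the stored estimate along its own route, since the adversary may have altered that route in advance. So we pick a random block of the cluster and at once begin rereading it too. This *scout* travels to the anchor and is compared with it.

The cost of these trips scales with the diameter of a cluster, while the probe budget scales with its volume. Superlinear growth makes the total overhead bounded.

### 2.3 The Scouting Algorithm

At level $j$, clusters will have about $m_j$ vertices and diameter $O(r_j)$. A reading will fail with probability at most $e^{-f_j}$.

**Definition 1.** A *schedule of accuracy $\eta$* consists of positive reals $m_j,r_j,f_j$ for $0\le j\le J$ and indices $0\le i(j)<j$ for $1\le j\le J$. We require that $m_0$ is an integer, $r_0\ge m_0$, $m_J=n$, and both $f_j$ and $w_j=m_j/r_j$ are nondecreasing. For each $j\ge1$, writing $i=i(j)$, we also require:

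- **(S1)** $r_j\ge\max\{\rho(m_j),\,30r_{j-1}\}$;
- **(S2)** $f_i\ge4\ln m_j$;
- **(S3)** $m_j/m_{j-1}\ge12\cdot2^j\eta^{-1}\max\{f_i,\ f_j/f_{j-1}\}$.

The *overhead* of the schedule is $\sum_{j\ge1}\omega_j$, where
$$\omega_j=j\cdot\frac{f_j}{f_i}\cdot\frac{w_i}{w_{j-1}}.$$

Put $d_j=24r_j$. All distances and diameters are measured in $G$. Two clusters of level $j$ are *near* if their distance is at most $\lceil d_j\rceil$.

**Lemma 3.** *There are nested partitions of $V$ into clusters of levels $0,\dots,J$ with the following properties.*

1. *A level-$j$ cluster has between $m_j$ and $3m_j$ vertices and diameter at most $d_j$.*
2. *For $j\ge1$, its level-$(j-1)$ clusters can be listed so that the union of any two consecutive ones has diameter at most $10d_{j-1}$.*
3. *A level-$0$ cluster lies in a subtree of $G$ with at most $6m_0$ edges.*

*Proof.* By Lemma 15(f), list $V$ with consecutive vertices at distance at most $3$. Cutting the list into runs of between $m_0$ and $2m_0$ vertices gives level $0$.

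Given level $j-1$, put $d=d_{j-1}$ and $h=\lceil r_j/d\rceil$. Form the connected graph $\mathcal N$ whose nodes are the level-$(j-1)$ clusters and whose edges join near clusters. Marking every $\lceil d\rceil$-th vertex of a geodesic shows that vertices at distance $L$ lie in clusters at $\mathcal N$-distance at most $\lceil L/d\rceil$. By (S1), every $\mathcal N$-ball of radius $h$ therefore covers at least $m_j$ vertices. In the other direction, a path of $a$ edges in $\mathcal N$ covers a set of diameter at most $(3a+1)d$.

Choose a maximal set of centers at pairwise $\mathcal N$-distance greater than $2h$. Assign each node to its nearest center, breaking ties by a fixed order of the centers. Each resulting cell is connected in $\mathcal N$, contains the ball of radius $h$ about its center, and lies in the ball of radius $2h$. So it covers at least $m_j$ vertices, and by (S1) its diameter is at most
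$$(12h+1)d\le12r_j+13d\le d_j.$$

List the nodes of each cell with consecutive ones at $\mathcal N$-distance at most $3$. Cut the list greedily into runs covering at least $m_j$ vertices, and merge any remainder into the last run. Each run covers at most $2m_j+3m_{j-1}\le3m_j$ vertices. These runs are the level-$j$ clusters. ∎

**Definition 2.** A *$j$-block* is the union of two near, possibly equal, level-$j$ clusters. It has between $m_j$ and $6m_j$ vertices and diameter at most $4d_j$. For $j\ge1$, its *children* are the level-$(j-1)$ clusters it contains, listed as in Lemma 3 for one cluster and then the other. The only $J$-block is $V$.

We will define a procedure $\mathrm{Read}_j(A)$ that returns a labeling of a $j$-block $A$.

**Definition 3.** The *exposure* of a procedure is $\zeta$ times the number of steps it occupies. The *defect* of a call returning $y$ is the smaller of the numbers of errors of $y$ and $-y$ on $A$, at the end of the call. A *base reader* is a procedure $\mathrm{Read}_0(A)$ of exposure at most $\eta|A|$ whose defect exceeds $\eta|A|$ with probability at most $e^{-f_0}$, given any past.

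Base readers are constructed in Section 3. The exposure of a procedure bounds the number of flips that occur while it runs.

**Definition 4.** A *token* of level $i$ is a pair $(S,z)$, where $S$ is a level-$i$ cluster and $z\in\{\pm1\}^S$. To *hop* to a near cluster $S'$, possibly $S$ itself, we call $y=\mathrm{Read}_i(S\cup S')$. We then choose a sign $s$ with $\langle sy|_S,z\rangle\ge0$ and replace the token by $(S',sy|_{S'})$. To *move* a token is to hop along a shortest chain of near clusters.

As in Lemma 3, for $L\ge d_i$ a move across distance at most $L$ takes at most $2L/d_i$ hops. In each child of a $j$-block, fix a level-$i(j)$ cluster and call it the child's *home*.

> **Algorithm 1: $\mathrm{Read}_j(A)$, for $j\ge1$ and $i=i(j)$**
>
> 1. For each child $B$ in turn, set $y_B\leftarrow\mathrm{Read}_{j-1}(B)$.
> 2. Make $R=\lceil8f_j/f_i\rceil$ *tours*. A tour begins by calling $\mathrm{Read}_i$ on the home of the first child, which creates a token called the *anchor*. For each child $B$ in order, move the anchor to the home of $B$ and *visit* $B$. A visit repeats the following $2j+1$ times.
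>    - Draw a uniformly random vertex of $B$, and let $S$ be its level-$i$ cluster. Create the *scout* $(S,y_B|_S)$.
>    - Move the scout to the home of $B$. After each of its hops, let the anchor hop in place.
>    - Record as a vote the sign of the inner product of the two tokens, and discard the scout.
>
>    The tour returns $u=(u_B)_B$, where $u_B$ is the majority vote at $B$.
> 3. Define the pseudometric $\Delta(u,u')=\min_{s=\pm1}\sum_B|B|\,\mathbf 1[u_B\ne su'_B]$. Among the $R$ results, select the center $u$ of a smallest $\Delta$-ball that contains more than half of them.
> 4. Return the labeling that equals $u_By_B$ on each child $B$.

> **Algorithm 2: Scouting**
>
> Start with $h=x_0$. Repeatedly call $y\leftarrow\mathrm{Read}_J(V)$, and replace $h$ by whichever of $y$ and $-y$ is closer to $h$. On every step, output the current $h$.

Ties are broken arbitrarily, and each coin is tossed only when it is needed. The probes depend on these coins but not on the answers.

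### 2.4 Analysis of Algorithm 2

Fix a schedule of overhead at most $\Gamma$, and a base reader. Put
$$M=e^{3000\Gamma},\qquad \eta_0(\Gamma)=\tfrac12(24000M)^{-2},\qquad \mu=300M\eta .$$
Assume $\eta\le\eta_0(\Gamma)$. Then
$$(80\mu)^2\le\eta/2,\qquad 80\mu\le1/2. \tag{1}$$

**Lemma 4.** *A call $\mathrm{Read}_j(A)$ has exposure at most $M\eta|A|$. Within it, a visit to $B$ has exposure at most $M\eta|B|$, and a tour makes at most $246\Gamma m_j$ calls to $\mathrm{Read}_i$.*

*Proof.* Let $M_j=\prod_{h=1}^j(1+3000\omega_h)\le M$. We prove by induction that the exposure is at most $M_j\eta|A|$. Level $0$ is Definition 3.

Put $\theta=r_{j-1}/r_i\ge1$. A scout makes at most $2\theta$ hops, so a visit makes at most $4(2j+1)\theta\le12j\theta$ calls. The anchor needs at most $20\theta$ hops between consecutive children of one cluster. Passing between the two clusters of $A$ takes at most $8r_j/r_i\le8\theta m_j/m_{j-1}$ hops, because $w_j\ge w_{j-1}$.

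There are at most $|A|/m_{j-1}$ children. Including its first call, a tour therefore makes at most
$$41j\theta\frac{|A|}{m_{j-1}}=41j\,\frac{w_i}{w_{j-1}}\,\frac{|A|}{m_i}\le246\Gamma m_j$$
calls. Each has exposure at most $6m_iM_{j-1}\eta$. Since $R\le9f_j/f_i$, all tours together have exposure at most $2214\,\omega_jM_{j-1}\eta|A|$. Step 1 adds at most $M_{j-1}\eta|A|$, which completes the induction.

Finally, a visit has exposure at most $72j\theta m_iM_{j-1}\eta\le72\omega_jM_{j-1}\eta|B|\le M\eta|B|$. ∎

**Definition 5.** Let $F$ be the number of flips in $A$ during a call $\mathrm{Read}_j(A)$. The call *succeeds* if its defect is at most
$$a_j\eta|A|+250F,\qquad\text{where } a_j=14-13\cdot2^{-j}.$$

The coefficient of $F$ does not depend on $j$. By Lemma 4, a successful call satisfies
$$\text{defect}+M\eta|A|\le(14+251M)\eta|A|\le\mu|A|. \tag{2}$$

Say that a token $(S,z)$ is *born with sign $\sigma$* if $\sigma z$ has at most $|S|/10$ errors when the token is created.

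**Lemma 5.** *Suppose that all calls to $\mathrm{Read}_i$ in a tour succeed. Then the anchor is born with some sign $\sigma^*$, and every scout born with sign $\sigma$ votes $\sigma\sigma^*$.*

*Proof.* By (1) and (2), each of these calls has defect at most $6\mu m_i\le m_i/10$. This proves the first claim. Any two such calls have total exposure at most $12M\eta m_i\le m_i/10$.

Consider a token born with sign $\sigma$. We claim that $\sigma z$ has at most $|S|/10$ errors after each hop. At most two calls elapse between the token's creation or previous hop and the end of its next hop. At that moment, the old labeling $\sigma z$ therefore has at most $|S|/5$ errors.

Let $y$ be the new reading, and let $\sigma'$ be the sign for which $\sigma'y$ has at most $m_i/10$ errors. Then $\sigma z$ and $\sigma'y$ agree on more than half of $S$, so the hop chooses $s=\sigma\sigma'$. The new labeling multiplied by $\sigma$ is $\sigma'y|_{S'}$, which proves the claim.

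At a vote, both tokens lie on the same cluster. After multiplication by their signs, each is wrong on at most a fifth of it. Their inner product therefore has sign $\sigma\sigma^*$. ∎

For each child $B$, let $\sigma_B$ be the sign that attains the defect of $y_B$. Call $B$ *sound* if its call in Step 1 succeeded. Call a visit to $B$ *misled* if at least $j+1$ of its scouts are not born with sign $\sigma_B$.

**Lemma 6.** *Let $B$ be sound, and let $\phi_B$ count the flips in $B$ between the end of its call in Step 1 and the start of a given visit. Conditioned on the past at the start of that visit,*
$$|B|\cdot\Pr[\text{the visit is misled}]\le2^{-j}\eta|B|+40\phi_B .$$

*Proof.* By (2) and Lemma 4, $\sigma_By_B$ has at most $\mu|B|+\phi_B$ errors throughout the visit, whatever the adversary does. A scout's cluster is drawn with probability proportional to its size. By Markov's inequality, given everything before its creation, the scout fails to be born with sign $\sigma_B$ with probability at most
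$$p=10\big(\mu+\phi_B/|B|\big).$$

If $\phi_B\le\mu|B|$, then $p\le20\mu$. By Lemma 15(b) and (1), the visit is misled with probability at most $(4p)^{j+1}\le(80\mu)^{j+1}\le2^{-j}\eta$.

Otherwise $p\le20\phi_B/|B|$. Markov's inequality then bounds the probability by $(2j+1)p/(j+1)\le40\phi_B/|B|$. ∎

**Lemma 7.** *Given any past, and against any adversary, a call $\mathrm{Read}_j(A)$ succeeds with probability at least $1-e^{-f_j}$.*

*Proof.* We use induction on $j$. Level $0$ holds because $a_0=1$. Let $j\ge1$ and put $\beta=2^{-j}\eta|A|$.

Let $F_B$ count the flips in a child $B$ during its own call in Step 1. Let $F'_B$ count the flips in $B$ from the end of that call to the end of $\mathrm{Read}_j(A)$, and put $F'=\sum_BF'_B$. No flip is counted twice, so
$$\sum_BF_B+F'\le F. \tag{3}$$

*Unsound children.* There are at most $m_j^2$ children, and $m_j^2\le e^{f_{j-1}/2}$ by (S2). Put $q=\lfloor4f_j/f_{j-1}\rfloor+1$. By induction and Lemma 15(b), the probability that at least $q$ children are unsound is at most $e^{-qf_{j-1}/2}\le e^{-2f_j}$. Outside this event, (S3) bounds their total size by
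$$12(f_j/f_{j-1})\,m_{j-1}\le\beta. \tag{4}$$

*One tour.* Condition on the past at the start of a tour. Apply Lemma 15(c) to the variables $|B|\,\mathbf 1[\text{misled}]/(3m_{j-1})$, over the sound children. Use Lemma 6 and the bound $3m_{j-1}f_i\le\beta$ from (S3). Except with probability $e^{-f_i}$, we obtain
$$\sum_{B\text{ sound, misled}}|B|\le3\beta+80\sum_B\phi_B. \tag{5}$$

Call the tour *good* if (5) holds and all its calls succeed. This event is determined when the tour ends. By (S3), $m_j\ge1/\eta\ge1000(\Gamma+1)$. By induction, Lemma 4 and (S2), the tour fails to be good with probability at most
$$(246\Gamma m_j+1)e^{-f_i}\le\tfrac14m_j^2e^{-f_i}\le\tfrac14e^{-f_i/2}.$$

*All tours.* By Lemma 15(b), at least half of the tours fail to be good with probability at most
$$2^R\big(\tfrac14e^{-f_i/2}\big)^{R/2}=e^{-Rf_i/4}\le e^{-2f_j}.$$
Thus, except with probability $2e^{-2f_j}\le e^{-f_j}$, the bound (4) holds and more than half of the tours are good. Assume both.

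Write $\vec\sigma=(\sigma_B)_B$. In a good tour, Lemma 5 gives $u_B=\sigma_B\sigma^*$ for every sound child whose visit is not misled. Since $\phi_B\le F'_B$, the tour's result is within $\Delta$-distance $D=4\beta+80F'$ of $\vec\sigma$.

The ball of radius $2D$ about a good result contains all good results. So the ball selected in Step 3 has radius at most $2D$, and it contains a good result. Its center $u$ therefore satisfies $\Delta(u,\vec\sigma)\le3D$.

*The defect.* At the end of the call, the labeling equal to $\sigma_By_B$ on each child has at most
$$\sum_{B\text{ sound}}\big(a_{j-1}\eta|B|+250F_B+F'_B\big)+\beta$$
errors. Up to a global sign, the output differs from it on at most $3D$ vertices. By (3), the defect is at most
$$a_{j-1}\eta|A|+13\beta+250\sum_BF_B+241F'\le a_j\eta|A|+250F.\qquad∎$$

**Theorem 8.** *Suppose $G$ has a schedule of overhead at most $\Gamma$ and accuracy $\eta=\delta\eta_0(\Gamma)$, where $0<\delta<1$, together with a base reader that makes at most $k$ probes per step. Then Scouting makes at most $k$ probes per step. Against any adversary, it has at most $\delta n$ errors at all steps $t\le T$, with probability at least $1-Te^{-f_J}$.*

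*Proof.* All probes are made by base readers, which run one after another. At most $T$ calls to $\mathrm{Read}_J(V)$ begin by step $T$. By Lemma 7, they all succeed with the stated probability.

Suppose $h$ has at most $(14+250M)\eta n$ errors when a call begins, as it does initially. By Lemma 4, it has at most $\mu n\le\delta n$ errors throughout the call. At the end, one of $\pm y$ has at most $(14+250M)\eta n$ errors. It differs from $h$ on at most $2\mu n<n/2$ vertices, so it is the one selected. ∎

## 3 Choosing the Scales

It remains to supply schedules and base readers. In each case below, the bound $\Gamma$ does not depend on $\eta$ or $m_0$. We may therefore fix $\Gamma$ first, then $\eta=\delta\eta_0(\Gamma)$, and then $m_0$.

### 3.1 Arbitrary graphs

**Lemma 9.** *If $m_0\ge\zeta/\eta$, there is a base reader with $k=O\big(r_0(f_0+\ln r_0)/(1-2\alpha)^2\big)$. If also $\alpha\le e^{-f_0}/(37r_0)$, there is one in the strict model with $k\le37r_0$.*

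*Proof.* By Lemma 3, a $0$-block lies in a tree with at most $12m_0+\lceil d_0\rceil\le37r_0$ edges. In a single step, probe each tree edge $\lceil2(f_0+\ln(37r_0))/(1-2\alpha)^2\rceil$ times and take majorities. By Lemma 15(a), all majorities are right except with probability $e^{-f_0}$. They then determine the block up to sign. The exposure is $\zeta\le\eta m_0$.

Under the second hypothesis, one probe per edge suffices by the union bound. ∎

**Theorem 10.** *For every $\alpha<1/2$, $0<\epsilon<1$ and $c\ge1$ there is a constant $C$ with the following property. Let $0<\delta<1/2$, let $G$ be connected with $n\ge(C\zeta/\delta)^4$, and let*
$$k\ge C\,\frac\zeta\delta\Big(\kappa_\epsilon(G)+\ln\frac\zeta\delta\Big).$$
*Against any adversary, Scouting has at most $\delta n$ errors at all steps $t\le n^c$, with probability at least $1-n^{-c}$.*

*Proof.* Let $K=\max\{8,c\}$ and $m_0=\lceil C_0\zeta/\eta\rceil$, where $C_0$ is large in terms of $c$. Let $J\ge1$ be the largest integer such that
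$$\ell:=4^{1-J}\ln n\ \ge\ \max\{\kappa_\epsilon(G),\,4\ln m_0\}.$$
It exists because $\kappa_\epsilon(G)\le\ln n$ and $n\ge m_0^4$. By maximality, $\ell$ is less than four times the right side. Set
$$\ln m_j=4^{j-1}\ell\ \ (j\ge1),\qquad w_j=4^{(1+\epsilon)(j-1)},\qquad f_j=K\ell\,4^{(1+\epsilon/2)j},$$
and put $r_j=m_j/w_j$ and $i(j)=\lfloor j/(1+\epsilon/2)\rfloor$.

Since $j-i\ge\epsilon j/3$,
$$\omega_j=j\,4^{1+\epsilon}\,4^{-\epsilon(j-i)/2}\le16j\,4^{-\epsilon^2j/6}.$$
So the overhead is bounded in terms of $\epsilon$ alone.

For (S1), the definition of $\kappa_\epsilon$ gives
$$\rho(m_j)/m_j\le(\ell/\ln m_j)^{1/(1-\epsilon)}\le1/w_j.$$
Also $m_j/m_{j-1}\ge m_j^{3/4}$, so $r_j/r_{j-1}\ge m_j^{3/4}/16\ge30$.

The choice of $i$ gives $(K/2)\ln m_j\le f_i\le4K\ln m_j$, which proves (S2).

For (S3), note that $2^j\le\ln m_j$, $\eta^{-1}\le m_j^{1/4}$ and $f_j/f_{j-1}\le8$. Its right side is therefore at most $48Km_j^{1/4}\ln^2m_j\le m_j^{3/4}$.

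Finally, $m_0\le r_0\le16m_0$ and $f_J\ge2c\ln n$. Lemma 9 gives a base reader with $k=O(m_0\ell)$, and Theorem 8 finishes the proof. ∎

**Corollary 11.** *Fix $\alpha<1/2$, $\zeta$, $\delta$, $c\ge2$, $a>0$ and $0<\gamma<1$. Suppose that every ball of radius $r\ge2$ in $G$ has at least $\min\{n,\,ar(\ln r)^{1+\gamma}\}$ vertices. Then the conclusion of Theorem 10 holds with $k=O(1)$. It also holds in the strict model if $\alpha$ is below a positive constant independent of $n$. For $\alpha>0$, both statements become false if $1+\gamma$ is replaced by $1-\gamma$.*

*Proof.* The hypothesis gives $\rho(m)=O(m/(\ln m)^{1+\gamma})$, so $\kappa_\epsilon(G)=O(1)$ for $1-\epsilon=1/(1+\gamma)$. Then $r_0$ and $f_0$ in the preceding proof are bounded, and the second part of Lemma 9 covers the strict model.

For the last claim, take the torus $\mathbb Z_u\times\mathbb Z_v$ with $u=\lceil(\ln v)^{1-\gamma}\rceil$. For $r$ up to the diameter, its balls have $\Omega(r\min\{r,u\})=\Omega(r(\ln r)^{1-\gamma})$ vertices. Listing the copies of $\mathbb Z_u$ in the order $0,1,-1,2,-2,\dots$ shows that its bandwidth is at most $2u$. Theorem 1 forces $k=\Omega((\ln n)^\gamma)$. ∎

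### 3.2 Vertex-transitive graphs

On a vertex-transitive graph, small bandwidth is the only obstruction to superlinear growth. The next lemma is a finite version of Corollary 1.17 of DeVos and Mohar [6], proved in the same way.

**Lemma 12.** *There is an absolute constant $C_1\ge1$ such that every connected vertex-transitive graph of bandwidth $b$ satisfies $\rho(m)\le C_1\max\{m^{2/3},m/b\}$ for $1\le m\le n$.*

*Proof.* Let $D$ be the diameter, let $1\le r\le D/2$, and let $q$ be the size of a sphere of radius $r$. A ball $A$ of radius $r-1$ has at most $n/2$ vertices, since two such balls are disjoint. Its boundary has size $q$ and its depth is at least $r$. By Theorem 16, one of three cases holds.

- $D<31(q+1)^2$, and hence $q\ge\sqrt r/8$.
- $q\ge r$.
- $G$ is $(s,t)$-ring-like with $st\le q/2$. Listing its parts in the order $0,1,-1,2,-2,\dots$ gives $b\le(2t+1)s\le3q/2$.

In every case $q\ge\min\{\sqrt r,b\}/8$. Summing over spheres, a ball of radius $r\le D$ has $\Omega(r\min\{\sqrt r,b\})$ vertices. Larger balls equal $V$, and the claim follows. ∎

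**Theorem 13.** *Fix $0<\alpha<1/2$. For large $n$, every connected vertex-transitive graph of bandwidth $b$ satisfies*
$$\Omega\Big(1+\frac{\ln n}b\Big)\le k^*(G)\le O\Big(1+4^{(\log^*n)^2}\,\frac{\ln n}b\Big).$$
*If $b\le\ln n/\ln^{(s)}n$ for a fixed $s$, where $\ln^{(s)}$ is the $s$-fold iterated logarithm, then $k^*(G)=\Theta((\ln n)/b)$.*

*Proof.* The lower bound is Theorem 1. For the upper bound, take $\zeta=1$, $\delta=1/10$ and $m_0=\lceil1/\eta\rceil$. Let $C_0$ be a large constant, and let $\ell_0\in[C_0,\ln n]$ be chosen later. Define
$$\ell_{g+1}=\min\{e^{\ell_g/100},\ \ln n\},\qquad W_g=2^{g^2}\ell_g/\ell_0.$$
Let $H$ be the first index with $\ell_H=\ln n$. We use the following schedule, in which $0\le g<H$ and $r_j=m_j/w_j$.

| $j$ | $\ln m_j$ | $C_1w_j$ | $f_j$ | $i(j)$ | $\omega_j/j$ |
|---|---|---|---|---|---|
| $0$ | $\ln m_0$ | $1$ | $4\ell_0$ | | |
| $1$ | $\ell_0/16$ | $1$ | $4\ell_0$ | $0$ | $1$ |
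| $3g+2$ | $\ell_g/8$ | $W_{g+1}$ | $4\ell_g$ | $3g$ | $2^{-g}$ |
| $3g+3$ | $2\ell_g/8$ | $W_{g+1}$ | $4\ell_{g+1}$ | $3g$ | $2^{-2g-1}$ |
| $3g+4$ | $3\ell_g/8$ | $2^{g+1}W_{g+1}$ | $4\ell_{g+1}$ | $3g$ | $2^{-2g-1}$ |
| $J=3H+2$ | $\ln n$ | $2^HW_H$ | $4\ell_H$ | $3H$ | $2^{-H}$ |

The last column bounds the overhead by an absolute constant. Monotonicity and (S2) can be read from the table.

Consider a level $j$ with $i(j)=3g$, where now $0\le g\le H$. For large $C_0$, the table gives
$$m_j\ge e^{\ell_g/16},\qquad m_j/m_{j-1}\ge e^{\ell_g/20}.$$
We also have $\ell_g\ge2^{g-1}C_0$ and $\ell_{g+1}\le e^{\ell_g/100}$. Hence both $C_1w_j$ and the right side of (S3) are at most $e^{\ell_g/50}$. This proves (S3), the bound $r_j\ge30r_{j-1}$, and the bound $(C_1w_j)^3\le m_j$.

By Lemma 12, the rest of (S1) holds as soon as $C_1w_J\le b$, that is,
$$2^{H^2+H}\,\frac{\ln n}{\ell_0}\le b. \tag{6}$$
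Given (6), Lemma 9 and Theorem 8 yield $k^*(G)=O(\ell_0)$, because $f_J=4\ln n$.

Until the cap $\ln n$ is reached, $\ell_{g+1}/200\ge e^{\ell_g/200}$. Thus $H\le\log^*n$. Choose
$$\ell_0=\min\big\{\ln n,\ \max\{C_0,\ 4^{(\log^*n)^2}(\ln n)/b\}\big\}.$$
If $\ell_0=\ln n$, then $H=0$ and (6) holds. Otherwise (6) follows from $H\le\log^*n$.

Under the last hypothesis of the theorem, replace $4^{(\log^*n)^2}$ by $200\cdot4^{s^2}$ in this choice. Then either $\ell_0=\ln n$ or $\ell_0/200\ge\ln^{(s)}n$. In the second case $H\le s$, so (6) holds again. ∎

### 3.3 The torus in the strict model

**Theorem 14.** *Fix $\alpha<1/2$, $\zeta\ge1$, $0<\delta<1/2$ and $0<\gamma\le1/5$. There is a constant $k$ such that the following holds in the strict model on every sufficiently large square torus. Against any adversary, Scouting has at most $\delta n$ errors at all steps $t\le T=\exp(n^{1/2-\gamma})$, with probability at least $1-1/T$.*

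*Conversely, if $\alpha>0$, any algorithm with $k\ge1$ probes per step can be forced to have $n/2$ errors within $\exp(O(k\sqrt n))$ steps, with probability $1-o(1)$.*

*Proof.* The torus has bandwidth at most $2\sqrt n$, so the converse follows from Theorem 1.

*The schedule.* Put $\nu=\gamma/2$, and fix $j_0$ with $(1+\nu)^{-j_0}\le\nu/2$. Let $m_0$ be a large constant. For $j\ge1$ set $m_j=n^{(1+\nu)^{j-J}}$, where $J$ is the largest integer for which $m_1\ge m_0^4$. For large $n$ we have $J\ge2j_0$. Set
$$r_0=m_0,\qquad r_j=2\sqrt{m_j}\ \ (j\ge1),\qquad i(j)=\max\{0,j-j_0\},$$
$$f_j=4\ln(m_{2j_0})\cdot\max\{1,\ m_j/m_{j_0}\}^{1/2-\nu}.$$
Then $f_0=O(\ln m_0)$, and $N_j:=m_j/m_{j-1}\ge m_j^{\nu/2}$. For large $m_0$,
$$m_j^{\nu/4}\ge12\cdot2^j\eta^{-1}f_0\qquad\text{for all } j\ge1. \tag{7}$$

For $j\le j_0$ we have $\omega_j\le j$. For $j>j_0$ we have $m_i\le m_j^{\nu/2}$ and $m_{j-1}\ge m_j^{1-\nu}$, so
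$$\omega_j\le j\,m_j^{1/2-\nu}\sqrt{m_i/m_{j-1}}\le j\,m_j^{-\nu/4}\le j2^{-j}.$$
The overhead is therefore at most $j_0^2+2$.

Condition (S1) holds for large $m_0$, because $\rho(m)\le2\sqrt m$ on the torus.

Condition (S2) holds for $j\le2j_0$ by the choice of $f_0$. After that, each increase of $j$ at least doubles $f_{i(j)}$ and multiplies $\ln m_j$ by only $1+\nu$.

For (S3), both $f_i$ and $f_j/f_{j-1}$ are at most $f_0\sqrt{N_j}$. By (7), its right side is at most $m_j^{\nu/4}\sqrt{N_j}\le N_j$.

*The base reader.* A $0$-block has diameter at most $96m_0$, so it lies in a square subgrid $Q$ of side $200m_0$. Probe every edge of $Q$ once on each of
$$\Lambda=\big\lceil2(f_0+\ln(2|Q|))/(1-2\alpha)^2\big\rceil=O(\ln m_0)$$
consecutive steps. This uses $k\le2|Q|$ distinct probes per step.

By Lemma 15(a), except with probability $e^{-f_0}$, noise affects fewer than half of the probes of each edge. This event concerns only the noise, so the adversary cannot influence it. Assume that it holds. Let $Z$ be the set of at most $\zeta\Lambda$ vertices of $Q$ flipped during these steps. The majority answer is then correct on every edge that avoids $Z$.

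The reader finds a labeling $y$ of $Q$ and a set $Z'$ of at most $\zeta\Lambda$ vertices such that $y$ agrees with every majority answer on edges avoiding $Z'$. Such a pair exists, namely the final true labeling $x$ together with $Z$.

The rows and columns of $Q$ that avoid $Z\cup Z'$ form a connected subgraph. On it, $y$ equals $x$ up to a global sign. This subgraph misses at most $(2\zeta\Lambda)^2$ vertices. For large $m_0$, both this number and the exposure $\zeta\Lambda$ are at most $\eta m_0$. So we have a base reader.

Finally, $f_J=\Omega(n^{1/2-\nu})$, which exceeds $2\ln T$ for large $n$. Theorem 8 completes the proof. ∎

### 3.4 Discussion

The torus of width $\ln^2n$ has spectral gap $O(\ln^4n/n^2)$, almost as small as that of the cycle. Yet it needs $O(1)$ probes per step, while the cycle needs $\Theta(\log n)$. On vertex-transitive graphs, the essential obstacle is the one in Theorem 1: the adversary can invert the whole network behind a boundary so thin that noise occasionally hides it.

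Three questions remain open. First, Theorem 13 determines $k^*$ up to constants except when $b$ is extremely close to $\ln n$. We do not know whether the factor involving $\log^*n$ is needed there. Second, for graphs that are not vertex-transitive we give an upper bound and a lower bound, but no characterization. Third, in the strict model we allow every $\alpha<1/2$ only on the square torus. By Theorem 8, extending this to other graphs of superlinear growth requires only a new base reader.

Our constants are very large, and we have not tried to reduce them.

## 4 Appendix

**Lemma 15 (Standard facts).**

(a) *If $\Lambda$ independent events each have probability $\alpha<1/2$, at least half of them occur with probability at most $e^{-\Lambda(1-2\alpha)^2/2}$.*

(b) *If $N$ events are revealed in turn, each with conditional probability at most $p$, then at least $q$ of them occur with probability at most $\binom Nq p^q$.*

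(c) *Let $X_1,\dots,X_N\in[0,1]$ be revealed in turn, and let $p_a$ be the conditional mean of $X_a$ given the past. Then $\Pr[\sum X_a>2\sum p_a+f]\le e^{-f}$.*

(d) *(Bretagnolle–Huber) For every event $\mathcal E$, $P(\mathcal E)+Q(\mathcal E^c)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.*

(e) *(Fano) If $X$ is uniform on $g$ values, a guess based on $Y$ is correct with probability at most $(I(X;Y)+\ln2)/\ln g$.*

(f) *The vertices of a finite connected graph can be listed, each once, with consecutive ones at distance at most $3$.*

*Proof.* Part (a) is Hoeffding's inequality, and (b) is a union bound over sets of $q$ events. For (c), the inequality $e^x\le1+2x$ on $[0,1]$ makes $\exp\sum(X_a-2p_a)$ a supermartingale, and Markov's inequality applies. For (d) and (e), see Chapter 2 of [12]. Part (f) is due to Sekanina and to Karaganis [11]. ∎

For $A\subset V$, let $\partial A$ be the set of vertices outside $A$ with a neighbor in $A$. The *depth* of $A$ is the largest distance from a vertex of $A$ to $V\setminus A$. Call $G$ *$(s,t)$-ring-like* if $V$ has a partition into cyclically ordered parts of size $s$ such that every edge joins parts at cyclic distance at most $t$. We use the following consequence of Theorem 1.9 of [6].

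**Theorem 16 (DeVos–Mohar).** *Let $G$ be finite, connected and vertex-transitive. Let $A$ be a nonempty set of at most $n/2$ vertices such that $A\cup\partial A$ induces a connected subgraph, and put $q=|\partial A|$. If the diameter of $G$ is at least $31(q+1)^2$, then either $A$ has depth at most $q$, or $G$ is $(s,t)$-ring-like for positive integers $s,t$ with $st\le q/2$.*
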